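# Depth Determines How Many Examples Mamba Needs for Test-Time Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Huang and Suzuki (2025) proved that one pretrained Mamba layer learns a polynomial single-index target in context from $\tilde O(r^{3k})$ examples, where $r$ is the feature dimension and $k\le 2$ is the generative exponent. We determine the optimal exponent for every $k$ and every depth $L$. For any fixed label distribution with a smooth, bounded likelihood, Mamba with near-linear state needs $r^{k/2+a_k(L)\pm o(1)}$ examples, and this many suffice. The excess $a_k(L)$ is explicit and always positive. It decays exponentially in $L$ for odd $k\ge3$, but only like $1/L$ for even $k$. For polynomial targets we also determine the dependence on the state size: with state $r^\sigma$, $1\le\sigma\le2$, the exponent is $1+(2-\sigma)/L$ for even links and $1$ otherwise. The lower bounds are unconditional and allow arbitrary embeddings, forgetting gates and pretraining. The upper bounds are explicit constructions.

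## 1 Introduction

Mamba (Gu and Dao, 2024) compresses its context into a state of fixed size. Each layer updates this state by a diagonal affine map, so the layer can be evaluated by a parallel scan. The price is that a layer cannot consult its own state when deciding what to write.

In-context learning (ICL) of single-index models is a natural place to measure this price. The label depends on one direction $\beta\in\mathbb R^r$, which changes with the prompt. Oh et al. (2025) showed that Mamba's gate transforms the labels and thereby extracts $\beta$ at test time. Their guarantee has the form $r^{\Theta(k)}$, as does the guarantee for softmax Transformers (Nishikawa et al., 2025).

The constant hidden in this exponent matters. Sequential algorithms with $O(r)$ memory need only about $r^{k/2}$ examples for $k\ge2$ (Damian et al., 2023, 2024), but they feed their current estimate back into every update. Mamba can do so only from one layer to the next. This leads to our question:

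> *How many examples does Mamba need to learn a feature at test time, and how much of this cost can depth, state size or forgetting remove?*

### 1.1 Summary of Contributions

- We find the exact context exponent of Mamba with near-linear state, for every depth and every generative exponent, at a fixed noise level (Theorem 3.1). For $k\ge2$, each added layer gives a polynomial improvement, and no fixed depth reaches the sequential rate.
- We find the exact trade-off between depth, state and context for even links with $k=2$, under any noise or none (Theorem 3.2). This settles the exponent for all the targets studied by Oh et al. (Corollary 3.3).
- We show that forgetting never improves these exponents. The lower bounds allow arbitrary gates, while the optimal models never forget.

### 1.2 Related Works

**Theory of in-context learning.** Oko et al. (2024), Nishikawa et al. (2025) and Oh et al. (2025) give sufficient context lengths for pretrained models on single-index tasks. Limitations of deep state-space models are known for state tracking, under complexity assumptions (Merrill et al., 2024), and for worst-case function composition (Zubić et al., 2026). From the latter work we take the idea of summarizing a block of tokens by one affine map per layer.

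**Learning low-dimensional targets.** The generative exponent is due to Damian et al. (2024). Our constructions combine partial traces with tensor power iteration, as do Hopkins et al. (2016), Anandkumar et al. (2017) and Damian et al. (2024). The main content of this paper is that no Mamba model does better.

**Lower bounds under memory constraints.** Dudeja and Hsu (2024) bound the product of samples, passes and memory for related problems; for generalized linear models they need a signal that vanishes with the dimension. Garg et al. (2026) treat the detection of planted structures, and Price and Xun (2024) treat mergeable summaries for PCA. Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound the rounds needed for spectral problems under linear measurements. Our high-moment potential comes from Raz (2017) and Garg, Raz and Tal (2018).

## 2 Problem Setting

**Notation.** The measure $\pi$ is uniform on the unit sphere of $\mathbb R^r$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Asymptotics are for $r\to\infty$, with the depth and the label distribution fixed.

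### 2.1 Data Distribution for In-Context Learning

**Definition 2.1.** A *channel* is a conditional law $p(dy\mid s)$ of a real label given $s\sim\mathcal N(0,1)$. We assume that $\mathbb Ey^2<\infty$ and that the *link* $g_*(s)=\mathbb E[y\mid s]$ is nonconstant. A prompt draws $\beta\sim\pi$, then $N$ independent examples $z_t=(x_t,y_t)$ from the law $P_\beta$ given by
$$x_t\sim\mathcal N(0,I_r),\qquad y_t\sim p(\cdot\mid\langle\beta,x_t\rangle),$$
and finally an independent query $x\sim\mathcal N(0,I_r)$.

A channel is *even* if $p(\cdot\mid s)=p(\cdot\mid -s)$. It is *regular* if it has a density $\phi(s,y)$ with respect to the marginal law of $y$ such that
$$C_0^{-1}\le\phi\le C_0,\qquad |\partial_s\phi|\le C_0,\qquad|\partial_s^2\phi|\le C_0 .$$
For example, a bounded link with two bounded derivatives and additive logistic noise gives a regular channel.

Oh et al. place the $r$ relevant coordinates inside $\mathbb R^d$. Our results apply there too. For lower bounds, condition on the irrelevant coordinates. For upper bounds, ignore them.

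### 2.2 Prediction Model Architecture

**Definition 2.2.** A *Mamba model of depth $L$ and state size $S$* has states $h_t=(h_t^1,\dots,h_t^L)\in\mathbb R^S$, with $h_0=0$ and
$$h_t^l=f_t^l(z_t,h_{t-1}^{<l})\odot h_{t-1}^l+w_t^l(z_t,h_{t-1}^{<l}),\qquad \hat y=\Psi(x,h_N).$$
The forgetting gates and the writes satisfy $\|f_t^l\|_\infty\le1$ and $\|w_t^l\|_\infty\le\Lambda$. The maps $f_t^l,w_t^l,\Psi$ are measurable in the token and $\Lambda$-Lipschitz in the state for the sup norm, where $\log\Lambda=r^{o(1)}$.

Arithmetic is exact. The definition covers Mamba layers and gated linear attention, with any embeddings, positional encodings, residual connections and MLPs that obey these bounds. As in Oh et al., there is no short convolution; one can be simulated with extra layers.

**Definition 2.3.** Let $\mathcal R_N=\mathbb E(\hat y-g_*(\langle\beta,x\rangle))^2$. A class of models has *context exponent* $\alpha$ if, for every $\varepsilon>0$:

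1. for $N=\lceil r^{\alpha+\varepsilon}\rceil$, some sequence of models has $\mathcal R_N\to0$;
2. for $N\le r^{\alpha-\varepsilon}$, every sequence of models has $\mathcal R_N\ge\operatorname{Var}(g_*)-o(1)$.

Thus, below the exponent, no model beats a constant prediction.

## 3 Depth and State Size Determine the Context Exponent

### 3.1 Preliminaries

Let $\mathrm{He}_j$ be the Hermite polynomials. The *generative exponent* of a channel is
$$k=\min\{j\ge1:\ \mathbb E[\mathrm{He}_j(s)\mid y]\not\equiv0\}.$$
Every $k$ occurs among regular channels: take $y=\pm1$ and $g_*(s)=c\,e^{s^2/2}\frac{d^k}{ds^k}e^{-s^2}$ with $c$ small.

Put $k_0=1$ for odd $k$ and $k_0=2$ for even $k$, and define
$$F_a(u)=a+\max\{(k_0-1)u,\ (k-1)u\}.$$
Let $a_k(L)$ be the unique $a$ for which $L$ iterations of $F_a$ send $-1/2$ to $1/2$. For $a>0$ the orbit is nondecreasing, so it changes branch at most once. Writing $G_i=\sum_{t=0}^{i-1}(k-1)^t$, with $0^0=1$, we obtain
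$$a_k(L)=\frac1{2G_L}\quad(k\text{ odd}),\qquad a_k(L)=\min_{0\le i<L}\frac{1+(k-1)^i}{2\big((L-i)(k-1)^i+G_i\big)}\quad(k\text{ even}).$$

### 3.2 Main Results

Throughout, $S\ge r\log^2r$.

**Theorem 3.1.** For every regular channel with generative exponent $k$, Mamba models of depth $L$ and state size $S=r^{1+o(1)}$ have context exponent
$$\frac k2+a_k(L).$$

**Theorem 3.2.** For every even channel with $k=2$, regular or not, Mamba models of depth $L$ and state size $S=r^{\sigma+o(1)}$, $1\le\sigma\le2$, have context exponent
$$1+\frac{2-\sigma}{L}.$$

**Corollary 3.3.** Let $y=g_*(s)+\zeta$, where $g_*$ is a nonconstant polynomial and $\zeta$ is independent and uniform on $\{\pm\tau\}$, $\tau\ge0$. With $S$ as in Theorem 3.2, the context exponent is $1+(2-\sigma)/L$ if $g_*$ is even, and $1$ otherwise.

**Table 1.** Context exponents with near-linear state.

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L\to\infty$ |
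|---|---|---|---|---|---|
| $k=1$ | 1 | 1 | 1 | 1 | 1 |
| $k=2$ | 2 | 3/2 | 4/3 | 5/4 | 1 |
| $k=3$ | 2 | 5/3 | 11/7 | 23/15 | 3/2 |
| $k=4$ | 3 | 5/2 | 16/7 | 11/5 | 2 |
| $k=5$ | 3 | 13/5 | 53/21 | 213/85 | 5/2 |

**The scan has a statistical cost.** An unrestricted recurrence with near-linear state attains the last column, since it can run our constructions with any fixed $L$. For $k\ge2$, Mamba of fixed depth is polynomially worse with the same memory.

**Parity governs the value of depth.** For odd $k\ge3$, the excess exponent is of order $(k-1)^{-L}$. It equals $1/L$ for $k=2$ and is asymptotic to $1/(2L)$ for even $k\ge4$.

**Near-linear context requires a quadratic state.** The degree-two embedding of Oh et al. gives a state of at least quadratic size. For even polynomial links, Corollary 3.3 shows that a model of fixed depth cannot reach context $r^{1+o(1)}$ with a polynomially smaller state.

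## 4 Proof Overview

Let $N=r^{k/2+a}$. We show that if the first $l-1$ layers carry $r^{1/2+u}$ nats about $\beta$, then the first $l$ layers carry at most about $r^{1/2+F_a(u)}$ nats. The model starts at $u=-1/2$, and prediction requires $u=1/2$.

### 4.1 One Layer Is One Round of Feedback

Cut the context into blocks. The action of a block on layer $l$ is a diagonal affine map. It can be computed in one pass, with small memory, from the incoming states of the *lower* layers. So every block is processed with only the knowledge of those layers, however much layer $l$ has already learned. The information from different blocks then adds (Appendix A). We choose a different block length for each layer.

### 4.2 What One Block Reveals

For large $k$, a block has far more than $r$ examples and determines $\beta$, so the proof must use the memory bound. A direct use of Raz's method fails at a fixed noise level. It needs very high moments of a likelihood ratio, and these blow up when the current law of $\beta$ leans in some direction.

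We therefore use the method twice (Appendix B). A lower moment, applied to random exponential test functions, shows that no three states of the computation point in a direction well aligned with $\beta$. We may then delete all such directions at negligible cost, after which the high moment is under control.

For Theorem 3.2, blocks have slightly fewer than $r$ examples and we bound only the length of their output. The likelihood may be singular, so we use rotation invariance and an entropy inequality on $SO(r)$ (Appendix C).

### 4.3 Matching Models

Each layer runs one power step on a partial trace of the order-$k$ Hermite tensor. The two branches of $F_a$ correspond to the trace of order $k_0$ and to the full tensor. A larger state runs many starting vectors at once (Appendix D).

## 5 Conclusion

We determined the exponent of the context length that Mamba needs for test-time feature learning. The results have three limitations. First, the upper bounds are constructions within Definition 2.2, using position-dependent maps; we do not show that gradient-based pretraining finds them. Second, for $k\ge3$ we assume a regular channel and a near-linear state. Third, the proofs use diagonal transitions and do not cover non-diagonal recurrences such as DeltaNet.

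## A Proof Preliminaries

**Notation.** Constants $c,C$ may depend on the channel and on $L$. A quantity is *negligible* if it is $r^{-\omega(1)}$, uniformly over the times, models and programs considered. The context length is polynomial in $r$. By enlarging $\Lambda$, we assume $\Lambda\ge\max\{N,S,e^{\log^2r}\}$. We put $B=CS\log\Lambda$ with $C$ large; in particular $B\ge r$.

### A.1 Weak Statistics

A finite-valued function $W$ of the context is *$I$-weak* if there is a law $Q$ such that, for every set $E$,
$$\mathbb P[(\beta,W)\in E]\le e^I(\pi\otimes Q)(E)+\text{negligible}.$$
This property passes to functions of $W$. It also survives changes of $W$ on an event of negligible probability.

**Lemma A.1.** Fix $\varepsilon>0$. If $W$ is $r^{1-\varepsilon}$-weak, then every predictor based on $(W,x)$ has risk at least $\operatorname{Var}(g_*)-o(1)$. If $N\le r^{1-\varepsilon}$, the same holds for every predictor based on the whole prompt.

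*Proof.* Let $\beta'$ be a conditionally independent copy of $\beta$ given $W$. Let $\hat g_j$ be the normalized Hermite coefficients of $g_*$. The optimal predictor $\mathbb E[g_*(\langle\beta,x\rangle)\mid W,x]$ has variance
$$\sum_{j\ge1}\hat g_j^2\,\mathbb E\langle\beta,\beta'\rangle^j\le\operatorname{Var}(g_*)\,\mathbb E|\langle\beta,\beta'\rangle|.$$
For a unit vector $v$, we have $\pi(|\langle\beta,v\rangle|>r^{-\varepsilon/4})\le2\exp(-r^{1-\varepsilon/2}/2)$. By weakness, $\mathbb E|\langle\beta,v(W)\rangle|=o(1)$ uniformly over unit vectors $v(W)$. Hence $\mathbb E|\langle\beta,\beta'\rangle|=o(1)$.

For the second claim, condition instead on all $x_t$ and $\langle\beta,x_t\rangle$. The part of $\beta$ orthogonal to the $x_t$ then has a uniform direction, so $\mathbb E|\langle\beta,\beta'\rangle|\le N/r+(r-N)^{-1/2}$. ∎

### A.2 From Blocks to Layers

A *program* on $n$ examples has a fixed initial state $M_0$ and states $M_t=\Phi_t(M_{t-1},z_t)$, each taking at most $e^B$ values. Its output is $M=M_n$. We write $P_\beta(M)$ for the $P_\beta$-probability of the realized output.

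We say that $\mathsf{Blk}(n,I,J)$ holds if every program on at most $n$ examples has a law $Q$ and a set $D$ with $\pi(D)\le e^{-2I}$ such that
$$P_\beta\big[P_\beta(M)>e^JQ(M)\big]\ \text{ is negligible, uniformly over }\beta\notin D .$$

**Lemma A.2.** Every Mamba model has finite-valued statistics $W_t^l$, for $t\le N$ and $0\le l\le L$, such that:

1. $W_t^0$ is constant, and $W_N^L$ determines $h_N$ to within $\Lambda^{-2}$ in the sup norm.
2. If $I\ge\log^2r$, all $W_t^{l-1}$ are $I$-weak, and $\mathsf{Blk}(n,I,J)$ holds, then all $W_t^l$ are $\lceil N/n\rceil J$-weak.

*Proof.* **Rounded states.** Let $\Gamma=\Lambda^{20L}$ and $\delta_j=\Gamma^{2(j-L-1)}$ for $0\le j\le L$. Let $[\cdot]_j$ round each coordinate to a shifted copy of $\delta_j\mathbb Z$, and set
$$W_t^l=\big([h_t^{\le j}]_j\big)_{1\le j\le l}.$$
This gives claim 1.

Let $\mathcal G$ be the event that, for all $t,j\ge1$, no coordinate of $h_t^{\le j}$ lies within $\Gamma\delta_{j-1}$ of a discontinuity of $[\cdot]_j$. For uniformly random shifts, $\mathbb P[\mathcal G^c]\le2NSL/\Gamma$. We fix shifts that attain this negligible bound.

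**Block programs.** Split the first $t$ examples into at most $\lceil N/n\rceil$ blocks of length at most $n$. Given the value of $W^{l-1}$ at the start of a block, run the following for each $j\le l$. Start the layers below $j$ from $[h^{\le j-1}]_{j-1}$ and advance them through the block. Meanwhile accumulate the affine map of layer $j$, starting from $(A,b)=(1,0)$, by
$$(A,b)\leftarrow(f^j\odot A,\ f^j\odot b+w^j).$$
After each step, clip all numbers to $[-\Lambda^2,\Lambda^2]$ and round them toward zero to multiples of $\delta_0$. This is a program, since it stores $O(LS)$ numbers of $O(L^2\log\Lambda)$ bits each.

The exact states are bounded by $N\Lambda\le\Lambda^2$. Since $\|f\|_\infty\le1$, a layer never amplifies its own error. An error $\eta$ in the lower layers changes its update by at most $\Lambda(\Lambda^2+1)\eta$ per step. So each layer multiplies errors by at most $\Lambda^5$, and $(A,b)$ has error at most $\Lambda^{5L}\delta_{j-1}$. Composing these maps over at most $N$ blocks recovers $h^j$ at each block boundary, with error less than $\Gamma\delta_{j-1}$.

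Run the blocks in order, starting each from the value of $W^{l-1}$ decoded from the earlier outputs. By induction over blocks, on $\mathcal G$ the outputs determine $W^l$ correctly at every boundary.

**Adding the information.** Let $Q_{i,w}$ and $D_{i,w}$ be given by $\mathsf{Blk}$ for block $i$ started from $w$. By weakness of $W^{l-1}$, the probability that $\beta\in D_{i,w}$ for the realized $w$ is at most $e^{-I}$ plus a negligible term.

Given $\beta$, each block is independent of the earlier ones. So the probability of the sequence of outputs is a product over blocks. Except with negligible probability, every factor is at most $e^J$ times its $Q_{i,w}$-probability. The sequence is therefore $\lceil N/n\rceil J$-weak, with reference law $\prod_iQ_{i,w}$. On $\mathcal G$ it determines $W_t^l$. ∎

By claim 1 and the Lipschitz bound on $\Psi$, the prediction is within $\Lambda^{-1}$ of a function of $(W_N^L,x)$. By Lemma A.1, each lower bound reduces to showing that $W_N^L$ is $r^{1-\varepsilon}$-weak for some $\varepsilon>0$.

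## B Lower Bound for Regular Channels

**Proposition B.1.** Let the channel be regular and $B=r^{1+o(1)}$. Let $I=r^{1/2+u+o(1)}$ with $|u|<1/2$ fixed. Then $\mathsf{Blk}(n,I,J)$ holds for some $J,n$ with
$$J=r^{o(1)}I,\qquad J/n=r^{(1-k)/2+F_0(u)+o(1)}.$$

*Proof of the lower bound in Theorem 3.1.* Let $N\le r^{k/2+a}$ with $0<a<a_k(L)$. Choose $u_0>-1/2$ so close to $-1/2$ that the sequence $u_l=F_a(u_{l-1})$ is nondecreasing and $u_L<1/2$. Suppose all $W_t^{l-1}$ are $r^{1/2+u_{l-1}+o(1)}$-weak, as is trivially true for $l=1$. By Lemma A.2 and Proposition B.1, all $W_t^l$ are weak at level
$$J+NJ/n\le r^{1/2+u_l+o(1)}.$$
Induction up to $l=L$ finishes the proof. ∎

We now prove the proposition. Let $P_0=\int P_\beta\,d\pi$ be the mixture law of one example. We write $\mathbb E_0$ for expectation when the examples are i.i.d. from $P_0$, and $\mathbb P$ for the true joint law of $\beta$ and the examples. Define
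$$\ell_\beta=\frac{dP_\beta}{dP_0},\qquad \ell_\nu=\int\ell_\beta\,d\nu,\qquad \mathcal L_t(\beta)=\prod_{i\le t}\ell_\beta(z_i),\qquad \Sigma_\nu=\int\beta\beta^\top d\nu .$$
For $1\le J\le r$, put
$$m=J/r,\qquad \mathcal V=m^k+m^{k_0}r^{-(k-k_0)/2}.$$

### B.1 The Effect of One Example

**Lemma B.2.** There are constants $0<c_1\le1\le C_1$ such that every probability measure $\nu\le e^{5J}\pi$ satisfies $\|\Sigma_\nu\|\le C_1m$ and
$$(\mathbb E_0\ell_\nu^q)^{1/q}\le e^{C_1q\mathcal V}\qquad\text{whenever }q\ge1\text{ and }q\|\Sigma_\nu\|\le c_1 .$$

*Proof.* **Moments of $\nu$.** A spherical harmonic $Y$ of degree $i$ satisfies $\|Y\|_p\le(p-1)^{i/2}\|Y\|_2$ for $p\ge2$ (Beckner, 1992). By Hölder's inequality with $p=J+1$, the degree-$i$ component of $d\nu/d\pi$ has $L^2$ norm at most $e^5J^{i/2}$. The same argument applied to $\langle\beta,v\rangle^2$ gives $\|\Sigma_\nu\|\le Cm$.

Write $t=\langle\beta,\beta'\rangle$ and
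$$\Delta_j=\Big\|\int\beta^{\otimes j}d(\nu-\pi)\Big\|_F^2=\mathbb E_{\nu\otimes\nu}t^j-\mathbb E_{\pi\otimes\pi}t^j .$$
By the Funk–Hecke formula, the kernel $t^j$ acts on degree-$i$ harmonics by the scalar $\mathbb E_{\pi\otimes\pi}[t^jP_i(t)]$. Here $P_i$ is the Gegenbauer polynomial with $P_i(1)=1$, for which $\mathbb EP_i^2=O(r^{-i})$. The scalar vanishes unless $i\le j$ and $i\equiv j\pmod 2$, and it is $O(r^{-(j+i)/2})$ by Cauchy–Schwarz. Hence, for fixed $j$,
$$\Delta_j\le C_j\sum_{1\le i\le j,\ i\equiv j}m^ir^{-(j-i)/2}.$$
The sum is geometric and $m\ge1/r$, so $\Delta_j\le C\mathcal V$ for $k\le j<k+k_0$. The number $k+k_0$ is even, so for all $j\ge k+k_0$,
$$\Delta_j\le\mathbb E_{\nu\otimes\nu}t^{k+k_0}\le C\big(m^{k+k_0}+r^{-(k+k_0)/2}\big)\le C\mathcal V .$$

**Concentration.** Fix $y$ and let $G(x)=\int\phi(\langle\beta,x\rangle,y)\,d(\nu-\pi)$. The normalized Hermite coefficients $\phi_j$ of $\phi(\cdot,y)$ vanish for $1\le j<k$, and $\sum_jj\phi_j^2\le C_0^2$. Therefore, for Gaussian $x$,
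$$\mathbb EG=0,\qquad \mathbb E\|\nabla G\|^2=\sum_{j\ge k}j\phi_j^2\Delta_j\le C\mathcal V,\qquad \|\nabla^2G\|\le2C_0\|\Sigma_\nu\|.$$
We use two Gaussian inequalities. The first is $\mathbb Ee^{\theta G}\le\mathbb E\exp(\frac54\theta^2\|\nabla G\|^2)$ for centered $G$ (Pisier, 1986). The second is $\mathbb Ee^{sH^2}\le\exp\big(s\,\mathbb EH^2/(1-2s\kappa^2)\big)$ for $\kappa$-Lipschitz $H$ and $0\le 2s\kappa^2<1$ (see Bobkov and Götze, 1999). With $H=\|\nabla G\|$, they give $\mathbb Ee^{\theta G}\le e^{C\theta^2\mathcal V}$ whenever $|\theta|\|\Sigma_\nu\|\le c$.

The density $\bar\phi$ of $P_0$ with respect to the product of its marginals lies in $[C_0^{-1},C_0]$. Moreover $\ell_\nu=1+G/\bar\phi$ and $\mathbb E_0[G/\bar\phi]=0$. Using $e^v\le1+v+2(\cosh v-1)$, we get
$$\mathbb E_0\ell_\nu^q\le\mathbb E_0e^{qG/\bar\phi}\le1+2C_0\big(e^{Cq^2\mathcal V}-1\big)\le e^{2C_0Cq^2\mathcal V}.\qquad∎$$

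### B.2 Propagating a Moment

Let $H_0$ be constant and let $H_t$ be a finite-valued function of $(H_{t-1},z_t)$. Let $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ be events, with $\mathcal K_t$ determined by $(\beta,z_1,\dots,z_t)$. For a bounded function $g\ge0$ and a number $\eta>0$, define
$$\rho_t(\beta)=g(\beta)\,\mathbb E_0[\mathcal L_t(\beta)\mathbf 1_{\mathcal K_t}\mid H_t],\qquad Y_t=\eta+\int\rho_t\,d\pi,\qquad d\nu_t=\frac{\eta+\rho_t}{Y_t}\,d\pi .$$

**Lemma B.3.** Let $q\ge1$. If $\nu_t\le e^{5J}\pi$ and $q\|\Sigma_{\nu_t}\|\le c_1$ almost surely for all $t<T$, then
$$(\mathbb E_0Y_T^q)^{1/q}\le\Big(\eta+\int g\,d\pi\Big)e^{C_1Tq\mathcal V}.$$

*Proof.* The example $z_{t+1}$ is independent of the past, $\ell_\pi=1$, and $\mathcal K_{t+1}\subseteq\mathcal K_t$. Conditioning first on $(H_t,z_{t+1})$ gives
$$Y_{t+1}\le\mathbb E_0[Y_t\,\ell_{\nu_t}(z_{t+1})\mid H_{t+1}].$$
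Jensen's inequality and Lemma B.2 give $\mathbb E_0Y_{t+1}^q\le e^{C_1q^2\mathcal V}\,\mathbb E_0Y_t^q$. Now iterate. ∎

From now on, let $J=C_2(B/r)^2I$ with $C_2$ large, and set
$$q_1=\frac{c_1}{C_1m},\qquad q_2=\frac{8B}J,\qquad m_0=\frac{c_1}{2q_2},\qquad n=\Big\lfloor\frac{rm_0^2}{64C_1\mathcal V}\Big\rfloor .$$
For large $r$ we have $q_1\ge2$, $q_2\ge8$ and $1/r\le m_0\le m$. Also $J/n=r^{o(1)}\mathcal V/m$, which is the value claimed in Proposition B.1.

Fix a program, padded to length $n$ with idle steps. For $0\le s<t\le n$, let
$$R_{s,t}(\beta)=\frac{P_\beta(M_t\mid M_s)}{P_0(M_t\mid M_s)},\qquad \mathcal A_T=\{R_{s,t}(\beta)\le e^J\text{ for all }s<t\le T\}.$$
Suppose $H_t$ consists of $M_t$ and at most two earlier states. By the Markov property, $\mathbb E_0[\mathcal L_t\mid H_t]$ is a product of at most three ratios $R$, each determined by $(\beta,H_t)$. Consequently
$$\mathbb E_0[\mathcal L_t(\beta)\mathbf 1_{\mathcal A_t}\mid H_t]\le e^{3J}.\tag{1}$$

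### B.3 Three States Cannot Point at the Feature

**Lemma B.4.** Let $s_1,s_2\le T\le n$, and let $v$ be a unit vector determined by $(M_{s_1},M_{s_2},M_T)$. Then
$$\mathbb P\big[\mathcal A_{T-1},\ \langle\beta,v\rangle^2\ge m_0\big]\le8\exp(-q_1rm_0^2/64).$$

*Proof.* Write $q=q_1$ and $\theta=rm_0/4$. Take $H_t=(M_{t\wedge s_1},M_{t\wedge s_2},M_t)$, $\mathcal K_t=\mathcal A_{t\wedge(T-1)}$ and $\eta=1$. For $\xi\in\mathbb R^r$, use the test function
$$g_\xi(\beta)=\min\{e^{\langle\xi,\beta\rangle-\theta/2},\ e^J\},$$
and call the resulting final variable $Y_\xi$. By (1), $\nu_t\le e^{5J}\pi$ for $t<T$. So $q\|\Sigma_{\nu_t}\|\le c_1$, and Lemma B.3 applies.

Let $\xi\sim\mathcal N(0,\theta I_r)$. We have $\int g_\xi\,d\pi\le\exp(\|\xi\|^2/(2r)-\theta/2)$. Also $\mathbb Ee^{s(\chi_r^2-r)}\le e^{2rs^2}$ for $s=q\theta/(2r)\le1/4$. Hence
$$(\mathbb E_\xi\mathbb E_0Y_\xi^q)^{1/q}\le2\exp\Big(\frac{q\theta^2}{2r}+C_1nq\mathcal V\Big).\tag{2}$$

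Now fix $H_T$ and shift the mean of $\xi$ to $b=(q-1)\theta\sqrt{m_0}\,v$. Put $\gamma=(q-1)\theta m_0$. Hölder's inequality gives
$$\mathbb E_{\xi\sim\mathcal N(b,\theta I_r)}Y_\xi\le\exp\Big(\frac{\|b\|^2}{2\theta(q-1)}\Big)(\mathbb E_\xi Y_\xi^q)^{1/q}=e^{\gamma/2}(\mathbb E_\xi Y_\xi^q)^{1/q}.\tag{3}$$
If $\langle\beta,v\rangle\ge\sqrt{m_0}$, then $\langle b,\beta\rangle\ge\gamma$. Since $qm_0\le1$, we have $\gamma+\theta/2\le J$. So, for a standard normal $\zeta$,
$$\mathbb E_{\xi\sim\mathcal N(b,\theta I_r)}g_\xi(\beta)\ge\mathbb E\min\{e^{\gamma+\sqrt\theta\zeta-\theta/2},e^J\}\ge e^\gamma\,\mathbb P[\gamma+\sqrt\theta\zeta+\theta/2\le J]\ge e^\gamma/2.$$
Insert this into the left side of (3), take $\mathbb E_0$, and use (2). The result is
$$\mathbb P\big[\mathcal A_{T-1},\ \langle\beta,v\rangle\ge\sqrt{m_0}\big]\le4\exp\Big(-\frac\gamma2+\frac{q\theta^2}{2r}+C_1nq\mathcal V\Big).$$
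The exponent is at most $qrm_0^2(-\frac1{16}+\frac1{32}+\frac1{64})$. The same bound holds for $-v$. ∎

### B.4 Proof of Proposition B.1

Fix $s<T\le n$. We bound the probability that $\mathcal A_{T-1}$ holds and $R_{s,T}>e^J$.

Let $H_t=(M_{t\wedge s},M_t)$. For each of the at most $e^{2B}$ values $\omega$ of $H_T$, let $p_\omega$ be its probability under $P_0$, and let $D_\omega=\{\beta:R_{s,T}(\beta)>e^J\}$. Since $\mathbb E_0R_{s,T}(\beta)=1$, Markov's inequality gives
$$\sum_\omega p_\omega\,\pi(D_\omega)\le e^{-J}.\tag{4}$$

**Deleting aligned directions.** Fix $\omega$, and take $g=\mathbf 1_{D_\omega}$ and $\eta=e^{-J}$. We define events $\mathcal K_t^\omega$ for $0\le t<T$ by a filter of the kind used in robust statistics (Diakonikolas et al., 2016). Let $\mathcal K_{-1}^\omega$ be the sure event. For each value of $H_t$, start from
$$\rho=g\,\mathbb E_0[\mathcal L_t\mathbf 1_{\mathcal K_{t-1}^\omega\cap\mathcal A_t}\mid H_t]\le e^{3J}.$$
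While $\int\rho\,d\pi>\eta m_0$ and some unit vector $v$ satisfies
$$\int\langle\beta,v\rangle^2\rho\,d\pi>2m_0\int\rho\,d\pi,$$
record $v$ and set $\rho$ to zero on $\{\langle\beta,v\rangle^2>m_0\}$. Each step removes at least an $m_0$ fraction of the mass, so at most $r^3$ vectors are recorded.

Let $\mathcal K_t^\omega$ be the event that $\mathcal K_{t-1}^\omega\cap\mathcal A_t$ holds and $\langle\beta,v\rangle^2\le m_0$ for every $v$ recorded at $H_t$. Put $\mathcal K_T^\omega=\mathcal K_{T-1}^\omega$. For $t<T$, the final $\rho$ is exactly $\rho_t$. It satisfies $\nu_t\le e^{5J}\pi$, and the stopping rule gives $\|\Sigma_{\nu_t}\|\le2m_0=c_1/q_2$.

**The remaining mass.** Lemma B.3 now applies with $q=q_2$, and $C_1nq\mathcal V\le J/8$. With $x_\omega=e^{-J}+\pi(D_\omega)\le2$, we obtain
$$\mathbb P[H_T=\omega,\ \beta\in D_\omega,\ \mathcal K_T^\omega]\le p_\omega Y_T(\omega)\le p_\omega^{1-1/q}x_\omega e^{J/8}.$$
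By Hölder's inequality and (4),
$$\sum_\omega p_\omega^{1-1/q}x_\omega\le(2e^{2B})^{1/q}\Big(\sum_\omega p_\omega x_\omega\Big)^{1-1/q}\le2e^{J/4}e^{-7J/8}.$$
So these events have total probability at most $2e^{-J/2}$.

**The deleted mass.** Suppose $\mathcal A_{T-1}$ holds but $\mathcal K_T^\omega$ fails for the realized value $\omega=H_T$. Then $\langle\beta,v\rangle^2>m_0$ for one of at most $nr^3$ recorded vectors. A vector recorded at time $t$ is determined by $\omega$ and $H_t$, hence by the three states $M_s,M_t,M_T$. Lemma B.4 applies to it.

**Conclusion.** Summing over $s$ and the first time $T$ at which $\mathcal A_T$ fails gives
$$\mathbb P[\mathcal A_n^c]\le n^2\big(2e^{-J/2}+8nr^3e^{-q_1rm_0^2/64}\big).$$
We have $q_1rm_0^2\ge cJ(r/B)^2=cC_2I$, and $I$ grows polynomially in $r$. For large $C_2$, the right side is at most $e^{-3I}$.

Let $D=\{\beta:P_\beta[\mathcal A_n^c]>e^{-I}\}$, so that $\pi(D)\le e^{-2I}$. On $\mathcal A_n$ we have $R_{0,n}\le e^J$. This is $\mathsf{Blk}(n,I,J)$, with $Q$ the law of $M_n$ under $P_0$. ∎

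## C Lower Bound for Even Channels

In this section, $\kappa=\log^2r$ and $n=\lfloor r/\log^6r\rfloor$.

**Proposition C.1.** For an even channel and $B/r+\kappa\le I\le r/\log^3r$, the property $\mathsf{Blk}(n,I,C\kappa I)$ holds.

*Proof of the lower bound in Theorem 3.2.* Lemma A.1 covers $\sigma=2$. Otherwise let $N\le r^{1+a}$ with $0<a<(2-\sigma)/L$. Choose $u>\sigma-1$ with $u+La<1$. By Lemma A.2, Proposition C.1 and induction, all $W_t^l$ are $r^{u+la+o(1)}$-weak. ∎

Let $X\in\mathbb R^{n\times r}$ hold the inputs of a block. Since the channel is even, the labels are functions of the entrywise absolute value $|X\beta|$ and of independent random seeds. Let $Z$ consist of $X$, $|X\beta|$ and these seeds. The output of a program is a function $M(Z)$ with at most $e^B$ values. Let $\lambda_Z$ be the posterior of $\beta$ given $Z$.

### C.1 The Posterior Is Sub-Gaussian

**Lemma C.2.** There is a rotation-invariant set of *good* $Z$, whose complement has negligible probability, on which
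$$\int e^{\langle v,\theta\rangle}\lambda_Z(d\theta)\le\exp(\kappa+3\kappa\|v\|^2/r)\qquad\text{for all }v\in\mathbb R^r.$$

*Proof.* Let $Y=\operatorname{diag}|X\beta|$. Given $X$, let $p$ be the density of $X\beta$, and let $\tilde p$ be the density of $\mathcal N(0,XX^\top/r)$. The law $\pi$ is a Gaussian conditioned on its norm. So $p/\tilde p$ is a value of the $\chi^2_{r-n}$ density divided by the $\chi_r^2$ density at $r$, and $p\le C\tilde p$.

Put $K=\sum_\epsilon\tilde p(Y\epsilon)/\sum_\epsilon p(Y\epsilon)$, with sums over $\epsilon\in\{\pm1\}^n$. The denominator is the density of $|X\beta|$, so $\mathbb EK\le1$. Call $Z$ good if
$$CK\le e^\kappa,\qquad\|Y\|^2\le\kappa,\qquad\|r(XX^\top)^{-1}-I_n\|\le1/(4\kappa).$$
These conditions are rotation invariant. Each fails with negligible probability, by Markov's inequality, Gaussian tails and the concentration of singular values respectively.

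Under the posterior, $X\theta=Y\epsilon$ with $\epsilon$ drawn proportionally to $p(Y\epsilon)$. For good $Z$, this law is at most $e^\kappa$ times the law proportional to $\tilde p(Y\epsilon)$. The latter is proportional to $\exp(\frac12\epsilon^\top H\epsilon)$, where
$$H=\tfrac14I_n-Y\big(r(XX^\top)^{-1}-I_n\big)Y,\qquad0\preceq H\preceq\tfrac12I_n .$$
We linearize the quadratic form, as in Bauerschmidt and Bodineau (2019):
$$\mathcal Z(b):=\sum_\epsilon e^{\frac12\epsilon^\top H\epsilon+\langle b,\epsilon\rangle}\ \propto\int\exp\Big(-\tfrac12\|g\|^2+\sum_i\log\cosh(H^{1/2}g+b)_i\Big)dg .$$
Since $(\log\cosh)''\le1$ and $\|H\|\le\frac12$, the exponent minus $\|b\|^2$ is jointly concave in $(g,b)$. By Prékopa's theorem, $\log\mathcal Z(b)-\|b\|^2$ is concave. It is also even, so $\mathcal Z(b)\le e^{\|b\|^2}\mathcal Z(0)$.

Given $\epsilon$, the vector $\theta$ is $X^+Y\epsilon$ plus a uniform point on a sphere of radius at most $1$ in $\ker X$. The second part contributes a factor of at most $e^{\|v\|^2/r}$. For the first part, take $b=Y(X^+)^\top v$, which has $\|b\|^2\le2\kappa\|v\|^2/r$. ∎

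### C.2 An Entropy Inequality for Rotations

The next lemma adapts the heat-flow method of Carlen et al. (2004) and Barthe et al. (2011). It allows the vectors to be poorly conditioned in a few directions.

**Lemma C.3.** Let $\theta_1,\dots,\theta_r$ be unit vectors, and let $\Delta$ be the sum of those eigenvalues of $\sum_j\theta_j\theta_j^\top$ that exceed $K>0$. Let $\pi(E)\le e^{-J}$ with $J\le r$. For Haar-distributed $U\in SO(r)$,
$$\mathbb P[U\theta_j\in E\text{ for all }j]\le\exp\Big(-\frac{r(J-18\Delta)}{32K}\Big).$$

*Proof.* Write the probability as $e^{-\mathcal E}$, assumed positive, and let $f_0$ be the normalized indicator of the event. Let $\partial_{ab}$ differentiate along $U\mapsto U\exp(\epsilon(e_ae_b^\top-e_be_a^\top))$. Evolve $f_s$ by the heat flow with generator $\sum_{a<b}\partial_{ab}^2$, and let $\Omega=(\partial_{ab}f_s)_{a,b}$. Entropy dissipation gives
$$\int_0^\infty\mathbb E\frac{\|\Omega\|_F^2}{f_s}\,ds\le2\mathcal E .\tag{5}$$

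Under $f_s$, the density $p_{j,s}$ of $U\theta_j$ follows the spherical heat flow. Its initial entropy relative to $\pi$ is at least $J$. By the logarithmic Sobolev inequality on the sphere, at least half of this entropy is lost by time $1/r$. Hence
$$J\le2\int_0^{1/r}\mathcal I(p_{j,s})\,ds,\qquad\mathcal I(p)=\int\frac{\|\nabla p\|^2}p\,d\pi .\tag{6}$$

Fix $\theta=\theta_j$ and $s>0$. Let $\mathbb E_\beta$ denote Haar expectation given $U\theta=\beta$, so that $p(\beta)=\mathbb E_\beta f$. For $v\perp\beta$ and $z\perp\theta$,
$$\langle\nabla p,v\rangle=\mathbb E_\beta[v^\top U\Omega\theta],\qquad\mathbb E_\beta[v^\top U\Omega z]=(r-2)\,\mathbb E_\beta[f\,v^\top Uz].$$
The first identity follows by rotating $\beta$ toward $v$. For the second, expand $U^\top v$ in an orthonormal basis $(b_i)$ of $\theta^\perp$. The generators $b_iz^\top-zb_i^\top$ annihilate $\theta$, so we may integrate by parts along them. Then use $\sum_i(b_iz^\top-zb_i^\top)b_i=-(r-2)z$.

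Let $\Pi$ project onto the eigenvectors with eigenvalues above $K$. Put $\tau_j=\|\Pi\theta_j\|^2$ and $w_j=\theta_j-\Pi\theta_j$. Then $\sum_j\tau_j=\Delta$ and $\sum_jw_jw_j^\top\preceq KI_r$. Moreover $(1-\tau_j)\theta_j=w_j+z_j$, where $z_j\perp\theta_j$ and $\|z_j\|^2\le\tau_j$. If $\tau_j\le\frac12$, the two identities and Cauchy–Schwarz give
$$\mathcal I(p_{j,s})\le8\,\mathbb E\frac{\|\Omega w_j\|^2}{f_s}+8r^2\tau_j .$$
Sum (6) over these $j$ and apply (5). There are at most $2\Delta$ other indices, and $J\le r$. Therefore $rJ\le32K\mathcal E+18r\Delta$. ∎

### C.3 Proof of Proposition C.1

Fix a good $Z$. Let $\Theta$ be the $r\times r$ matrix with independent columns $\theta_j\sim\lambda_Z$. By Lemma C.2, for $\|A\|_F=1$ and $t\ge0$,
$$\mathbb P[\langle A,\Theta\rangle\ge t]\le\exp\big(\kappa r-rt^2/(12\kappa)\big).$$
The sum of the top $i$ eigenvalues of $\Theta\Theta^\top$ is the supremum of $\langle A,\Theta\rangle^2$ over such $A$ of rank at most $i$. These matrices have a $\frac14$-net of size at most $36^{(2r+1)i}\le e^{8ri}$ (Candès and Plan, 2011, Lemma 3.1). The supremum of $\langle A,\Theta\rangle$ is at most twice its maximum over the net.

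Take $K=900\kappa$. If $\Delta\ge t>0$ and exactly $i$ eigenvalues exceed $K$, their sum is at least $(t+Ki)/2$. A union bound gives
$$\mathbb P[\Delta\ge t]\le\sum_{i\ge1}\exp\Big(\kappa r+8ri-\frac{r(t+Ki)}{96\kappa}\Big)\le\exp\Big(\kappa r-\frac{rt}{96\kappa}\Big).$$
Take $t=J/36$ and apply Lemma C.3 when $\Delta<t$. For every $E$ with $\pi(E)\le e^{-J}$, where $J\le r$, this yields
$$\big(\mathbb E_U\,\lambda_Z(U^{-1}E)^r\big)^{1/r}=\mathbb P[U\theta_j\in E\text{ for all }j]^{1/r}\le2e^{\kappa-cJ/\kappa}.\tag{7}$$

Let $Q$ be the marginal law of $M$, and let $E_\omega=\{\beta:P_\beta[M=\omega]>e^JQ(\omega)\}$. Then $\pi(E_\omega)\le e^{-J}$. Rotating $\beta$ and all inputs by an independent $U$ preserves their joint law. By Hölder's inequality and (7),
$$\mathbb P[\beta\in E_M,\ Z\text{ good}]=\mathbb E_Z\,\mathbf 1_{\text{good}}\sum_\omega\mathbb E_U\big[\mathbf 1_{M(UZ)=\omega}\,\lambda_Z(U^{-1}E_\omega)\big]\le2e^{\kappa-cJ/\kappa}e^{B/r}.$$
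Here we used $\sum_\omega\mathbb P_U[M(UZ)=\omega]^{1-1/r}\le e^{B/r}$.

For $J=C\kappa I$, the bound is at most $e^{-3I}$. So, outside a set of $\beta$ of measure $e^{-2I}$, we have $P_\beta[\beta\in E_M,\ Z\text{ good}]\le e^{-I}$. By rotation invariance, $Z$ fails to be good with the same negligible probability under every $P_\beta$. ∎

## D Matching Constructions

This section does not use regularity. Let $\mathcal T(y)$ be the sign of $\mathbb E[\mathrm{He}_k(s)\mid y]$, scaled so that $\mathbb E[\mathcal T(y)\mathrm{He}_k(s)]=1$. The Hermite tensor $\mathbf{He}_k(x)$ satisfies
$$\mathbb E[\mathcal T(y)\mathbf{He}_k(x)\mid\beta]=\beta^{\otimes k},\qquad\mathbb E\langle A,\mathbf{He}_k(x)\rangle^2\le k!\,\|A\|_F^2 .\tag{8}$$

All gates equal $1$. Reserve the first $\lceil\log r\rceil$ examples, and split the rest into $L$ consecutive segments of length $n\asymp N$. Layer $l$ averages a statistic over segment $l$ only. Inputs with $\|x\|>r$ are replaced by zero, which changes the computation with negligible probability. All maps below then satisfy Definition 2.2 with polynomial $\Lambda$.

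### D.1 Upper Bound in Theorem 3.1

Let $N=\lceil r^{k/2+a}\rceil$ with $a>a_k(L)$. Put $u_0=-1/2$ and $u_l=F_a(u_{l-1})$. Let $v_0=e_1$ and $v_l=h^l/\max\{\|h^l\|,r^{-k}\}$. Layer $l$ takes the index $j\in\{k_0,k\}$ that attains the maximum in $F_a(u_{l-1})$, and averages the vector
$$\mathcal T(y)\,\mathbf{He}_k(x)\big[\,\cdot\,,\ v_{l-1}^{\otimes(j-1)},\ I_r^{\otimes(k-j)/2}\big].$$
By (8), the result is $h^l=\mu\beta+\xi$ with $\mu=\langle\beta,v_{l-1}\rangle^{j-1}$. Given $\beta$ and $v_{l-1}$, the vector $\xi$ is centered with covariance at most $s^2I_r$, where $s^2=Cr^{(k-j)/2}/n$.

Suppose $\langle\beta,v_{l-1}\rangle^2\ge r^{u_{l-1}-1/2-o(1)}$ with probability $1-o(1)$, as is true for $l=1$. Then $\mu^2/s^2\ge r^{u_l+1/2-o(1)}\to\infty$. With probability $1-o(1)$, we have $|\langle\xi,\beta\rangle|\le|\mu|/2$ and $\|\xi\|^2\le rs^2\log r$. In that case $\|h^l\|\ge r^{-k}$ and
$$\langle\beta,v_l\rangle^2\ge\frac{\mu^2}{\mu^2+4rs^2\log r}.$$
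If $u_l\le1/2$, this continues the induction. Since $u_L>1/2$, there is a first $l\le L$ with $u_l>1/2$. For $v=v_l$ we get $\langle\beta,v\rangle^2\to1$ in probability.

Fix a bounded Lipschitz function $g$ close to $g_*$ in Gaussian $L^2$. If $g_*$ is even, output $g(\langle v,x\rangle)$. Otherwise we must choose the sign of $v$. Store the reserved examples, with labels clipped to $[-r,r]$, in $O(r\log r)$ additional state coordinates. Let $\hat d$ be their empirical squared loss under $g(-\langle v,\cdot\rangle)$ minus their loss under $g(\langle v,\cdot\rangle)$. Put $d_*=\mathbb E(g_*(s)-g_*(-s))^2>0$.

If $g$ is close enough to $g_*$, then with probability $1-o(1)$ we have $|\hat d|\ge d_*/2$, and $\hat d$ has the sign of $\langle\beta,v\rangle$. Output $\vartheta g(\langle v,x\rangle)+(1-\vartheta)g(-\langle v,x\rangle)$, where $\vartheta$ is $\frac12+\hat d/d_*$ clipped to $[0,1]$. In both cases the risk tends to $\|g-g_*\|_2^2$. Letting $g\to g_*$ slowly finishes the proof. ∎

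### D.2 Upper Bound in Theorem 3.2

Let $N=\lceil r^{1+a}\rceil$ with $a>(2-\sigma)/L$. Put
$$p=\min\{r,\lfloor S/(Lr)\rfloor\},\qquad\varrho=\sqrt{p/r},\qquad\delta=\sqrt{r/n}\,\log r .$$
Then $p\to\infty$, $\delta\to0$ and $\delta^L=o(\varrho)$.

Let $V_0$ consist of the first $p$ columns of $I_r$. Layer $l$ averages $\mathcal T(y)(xx^\top-I_r)V_{l-1}$, so its state is $V_l=(\beta\beta^\top+E_l)V_{l-1}$, where $E_l$ is the sampling error. State entries are clipped to $[-2,2]$ before use. With probability $1-o(1)$, for all $l$,
$$\|E_l\|\le\delta,\qquad\|\beta^\top E_lV_{l-1}\|\le\delta\varrho\|V_{l-1}\|,\qquad\|\beta^\top V_0\|=(1+o(1))\varrho .$$
The first bound follows from Bernstein's inequality and a net, since $\mathcal T$ is bounded. The second follows from (8), the independence of the segments and Markov's inequality. The third holds because $p\to\infty$.

On this event $\|V_l\|\le2$, so the clipping has no effect and $\|\beta^\top V_l\|=(1+o(1))\varrho$. The norms $b_l=\|(I_r-\beta\beta^\top)V_l\|$ satisfy $b_l\le\delta(2\varrho+b_{l-1})$. Hence $b_L=o(\varrho)$, and
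$$\|V_LV_L^\top/\varrho^2-\beta\beta^\top\|=o(1).$$

Apply to the eigenvalues of $V_LV_L^\top/\varrho^2$ the piecewise linear function that is $0$ below $\frac13$ and $1$ above $\frac23$. This map is Lipschitz in the Frobenius norm. It returns a matrix $P=vv^\top$ with $\langle\beta,v\rangle^2=1-o(1)$. Output $g(x^\top Px)$, where $g$ is bounded and Lipschitz and $g(s^2)$ approximates $g_*(s)$ in $L^2$. Refining $g$ slowly gives $\mathcal R_N\to0$. ∎

### D.3 Proof of Corollary 3.3

Let $j=2$ if $g_*$ is even, and $j=1$ otherwise. By Lee et al. (2024, Proposition 6), $\mathbb E[g_*(s)^i\,\mathrm{He}_j(s)]\ne0$ for some $i\ge1$. For the least such $i$, the independence of the noise gives $\mathbb E[y^i\,\mathrm{He}_j(s)]\neq0$.

An even link therefore gives an even channel with $k=2$, and Theorem 3.2 applies. Any other link has $k=1$. In that case Section D.1 gives the upper bound, and Lemma A.1 gives the lower bound. ∎
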